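# Worst-Case Coverage of Frozen Resource Allocators under Independent User Activation: Constant with Coding, Θ(1/√N) with Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract**—The resource allocator ALCOR follows changing rate demands without retraining. It keeps one policy frozen and tunes only the probabilities with which $N$ users are independently switched on. Its guarantees assume that suitable probabilities exist. We determine, up to constant factors, the worst-case fraction of the ergodic rate region for which this assumption can be made to hold. We consider power allocation with interference treated as noise, memoryless policies designed for a known channel law, and probabilities that stay fixed for each demand. For policies that attain ALCOR's sum-rate training objective, the fraction is exactly $1/N$. For the best permutation-symmetric policy, and for the best policy under which activating a user never helps another, it lies between $1/(1+\sqrt{N-1})$ and $2/\sqrt N$. Without these restrictions it is a constant. Every network has a frozen policy that serves at least $1/65$ of its region, and at least $0.296$ when $N$ is large, while for $N\ge300$ some networks allow at most $8/9$. The construction uses the activation probabilities as a channel code, so that one on-off pattern tells the policy which allocation to use.

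**Index Terms**—Resource allocation, dynamic utility demands, time-sharing, permutation equivariance, contention resolution

## I. Introduction

Learning-based resource allocation (RA) replaces a per-channel optimization by a policy that is trained once. Rate demands fit poorly into this approach because they change after training. One remedy is to enlarge the policy input, for example with the dual variables of the rate constraints [2]. ALCOR, due to Behmandpoor, Eisen, Patrinos and Moonen [1], leaves the input unchanged. Its policy performs unconstrained RA (URA) among whichever users are active, and an outer loop adjusts independent activation probabilities until the demands are met on average.

The convergence theorem of [1] assumes that the demands can be met in this way. This is stronger than assuming that the network can support them, and no better outer loop can solve a time-sharing problem that has no solution. Since ALCOR accepts any URA policy, its reach depends on how good a policy can be when it never sees the demands. Graph neural networks (GNNs) are of particular interest, because their permutation equivariance matches that of optimal policies in standard RA problems [3]. Limits of equivariance caused by asymmetric channel laws are studied in [4]. The limit found here occurs under a fully symmetric law.

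The closest theory is that of contention resolution [5]. There, element $i$ is active with probability $x_i$, and a feasible subset of the active elements must contain $i$ with probability at least $cx_i$. Fu et al. [6, Thm. 3.1] proved that a rule that does not know $x$ cannot achieve a constant $c$, even for graphic matroids and with a constant number of additional samples. ALCOR has one more freedom: the activation probabilities need not equal the target. We show that this freedom removes the obstruction for every convex, down-closed region.

Two other lines of work bear on the construction. Compton et al. [7, Thm. 3] proved that every compact convex subset of $\mathbb R_+^N$ is dominated, up to a constant factor, by $2^{O(N)}$ of its points. This suggests that $N$ on-off bits could name a good allocation. However, those bits are random, and each inactive user loses its rate. Signaling through payoff-relevant actions is known from repeated games [8] and coded power control [9], where codes run over time and the criterion is an average payoff. Our code runs across users within one slot and protects every user for every demand.

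*Objective:* We ask what fraction of the rate region a frozen policy can guarantee under ALCOR's time-sharing model. We know of no published bound on this quantity.

*Contributions:*

1. A coded policy is constructed that serves a constant fraction of the rate region of any given network. The optimal worst-case constant is shown to lie in $[0.296,\,8/9]$ for large $N$.
2. Symmetric policies and monotone policies are each shown to have optimal worst-case fraction $\Theta(1/\sqrt N)$. The first class includes equivariant GNNs without user identifiers.
3. Policies that solve the training problem of [1] exactly are shown to have worst-case fraction $1/N$.

## II. System Model

A *network* consists of $N\ge2$ links, a noise power $\sigma^2>0$, a power limit $p^{\max}$, and the law of a channel matrix $H=(h_{ij})$. With powers $p\in[0,p^{\max}]^N$, user $i$ supports any rate up to

$$R_i(H,p)=\log_2\Big(1+\frac{|h_{ii}|^2p_i}{\sigma^2+\sum_{j\ne i}|h_{ij}|^2p_j}\Big).$$

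We assume that $h_{ii}\neq0$ almost surely and that the single-user rates $r_i=\mathbb E\log_2(1+|h_{ii}|^2p^{\max}/\sigma^2)$ are finite.

An *allocation rule* maps $H$, possibly at random, to powers and supported rates. The *rate region* $\mathcal P$ is the set of mean rate vectors of all such rules.

A *frozen policy* sees the active set $S\subseteq[N]$ and the channels $H_S$ among its members, and allocates powers and rates to them. It may be randomized and may depend on the channel law. It has no memory and no access to the demands. We describe it by its *profile* $G$, where $G_i(S)$ is the mean rate of user $i$ when the active set is $S$. The profiles are exactly the maps with $G(S)\in\mathcal P$ and $G_i(S)=0$ for $i\notin S$ (Lemma 1).

## III. Proposed Method

### A. Problem statement

User $i$ is active with probability $\kappa_i$, independently of the other users and of $H$. Its long-run rate is

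$$U_i(\kappa)=\kappa_i\,g_i(\kappa),\qquad g_i(\kappa)=\mathbb E\,G_i(S\cup\{i\}).\tag{1}$$

ALCOR sets $\kappa_i=(1+\lambda_i)/\max_j(1+\lambda_j)$ with $\lambda\ge0$. The vectors of this form, which we call *admissible*, are those in $(0,1]^N$ with largest entry $1$. The feasibility assumption of [1] for a demand $u^{\min}$ says that $U(\kappa)\ge u^{\min}$ for some admissible $\kappa$.

**Definition 1** (coverage). The coverage $\operatorname{cov}(G)$ is the supremum of all $c\ge0$ such that every $x\in\mathcal P$ has an admissible $\kappa$ with $U(\kappa)\ge cx$.

**Definition 2** (policy classes). A policy is

- *sum-rate optimal* if $G(S)$ maximizes $\sum_{i\in S}y_i$ over $y\in\mathcal P$ for every $S$;
- *symmetric* if $G_{\pi(i)}(\pi(S))=G_i(S)$ for every permutation $\pi$ of the users that preserves the law of $H$;
- *monotone* if $G_i(S)\ge G_i(T)$ whenever $i\in S\subseteq T$.

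All upper bounds below remain valid if $\kappa$ ranges over the whole cube $[0,1]^N$.

### B. Sum-rate optimal URA

The training objective of [1] gives positive weight to every active set. Its maximizers over all policies are therefore the sum-rate optimal ones.

**Theorem 1** (sum-rate optimal policies).

(a) On every network, every sum-rate optimal policy has coverage at least $1/N$.

(b) For every $N$ and $\varepsilon>0$, there is a static network on which every sum-rate optimal policy has coverage at most $(1+\varepsilon)/N$.

In the worst case, perfect training thus guarantees no more than giving each user the channel alone for a fraction $1/N$ of the time.

### C. Symmetric and monotone URA

A change of objective improves the guarantee by a factor of order $\sqrt N$. Within either of the two other classes, nothing does substantially better.

**Theorem 2** (symmetric or monotone policies).

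(a) Every network has a policy that is both symmetric and monotone and has coverage at least $1/(1+\sqrt{N-1})$.

(b) For every $N$, there is a network with equal direct gains on which every symmetric policy and every monotone policy has coverage at most $2/\sqrt N$.

The policy in (a) is the egalitarian rule [10]: all active users receive the largest possible common fraction of their single-user rates. The activation probabilities are proportional to the normalized demands.

**Remark 1** (equivariant architectures). A memoryless policy that is equivariant under relabeling of the users is symmetric. This remains true if it draws fresh i.i.d. node features in every slot. Part (b) holds regardless of its size, depth or training objective.

### D. Algorithm

To pass the $1/\sqrt N$ barrier, we let the on-off pattern carry a message. Fix $c\in(0,1)$ with

$$\gamma:=(1-c)\big(1+(1-c)\,c^{c/(1-c)}\big)>1.\tag{2}$$

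For $c=0.296$ we have $\gamma>1.001$.

Condition (2) has a simple reading. A user whose probability is either $c$ or $1$ acts as a Z-channel of capacity $\ln(1+(1-c)c^{c/(1-c)})$ nats. The points of $\mathcal P$ that dominate $cx$ fill at least a fraction $(1-c)^N$ of its volume, so naming one costs about $-\ln(1-c)$ nats per user. The condition says that capacity exceeds cost.

For large $N$, split the users into one *anchor*, $\ell=\lceil2\log_2N\rceil$ *header groups* of $\lceil\sqrt N\rceil+1$ users each, and a *body* $B$ containing the rest. The policy stores $2^\ell$ codebooks. Each is an ordered list of pairs $(y,A)$ with $y\in\mathcal P$ and $A\subseteq B$. Appendix B specifies the codebooks and the choices in Step 1.

**Algorithm 1** (coded time-sharing)

*Server, once per target $x\in\mathcal P$:*

1. Round $x$ to a grid point $\tilde x$. Select a codebook and a reliably decodable entry $(y,A)$ with $y\ge c\tilde x$.
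2. Write the codebook index in $\ell$ bits. Give the users of header group $j$ probability $1$ if bit $j$ is zero, and $1-N^{-1/4}$ otherwise.
3. Give the anchor and the users in $A$ probability $1$. Give each $i\in B\setminus A$ probability $c\tilde x_i/y_i$.

*Frozen policy, in every slot:*

4. Read bit $j$ as one if and only if header group $j$ has an inactive user.
5. In the indicated codebook, find the first entry $(y,A)$ with $A\subseteq S$. Deliver mean rate $y_i$ to each $i\in S$. If there is no such entry, deliver nothing.

### E. Coverage study

**Theorem 3** (constant coverage).

(a) If $c$ satisfies (2), then every network has codebooks for which Algorithm 1 gives coverage at least $c-o(1)$ as $N\to\infty$. The error term depends only on $c$ and $N$. In particular, there is an absolute $N_0$ such that every network with $N\ge N_0$ has a frozen policy with coverage at least $0.296$.

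(b) For every $N$, every network has a frozen policy with coverage at least $1/65$.

**Theorem 4** (limit for all policies). For every $N\ge300$, there is a network on which every frozen policy has coverage at most $8/9$.

**Remark 2** (computation). Part (a) is an existence result with codebooks that may be exponentially large, and we do not estimate $N_0$. Part (b) uses the egalitarian rule for $N\le4097$ and a linear code otherwise. Given the proportionally fair point of $\mathcal P$, that code is encoded and decoded in polynomial time. Realizing the decoded rate vector is a separate RA problem. In both parts $\kappa$ is computed from the demand, and we do not claim that the iteration of [1] finds it.

**Remark 3** (other regions). The proofs of Theorems 2(a) and 3 use only that $\mathcal P$ is compact, convex, down-closed and full-dimensional. They apply, for example, to the polytope of any down-closed set system containing all singletons. In that setting, Theorem 3 gives a selection rule that does not know $x$ and retains each $i$ with probability at least $x_i/66$, provided the activation probabilities may be chosen as a function of $x$. By [6], no constant is possible when they must equal $x$.

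## IV. Worst-Case Examples

The upper bounds come from three networks, all with $\sigma^2=p^{\max}=1$. They are analyzed in Appendix C.

### A. Cascaded channel

For $K\ge9$, let $|h_{ii}|^2=K^{-i}$. Let $|h_{ij}|^2=4K^{i-j}$ for $j>i$, and $h_{ij}=0$ for $j<i$. For large $K$, all users can transmit together at almost their single-user rates. Yet a sum-rate optimal policy serves only the strongest active user. This gives Theorem 1(b). The example uses widely differing direct gains, which the next two avoid.

### B. Two-state channel

Let $h_{ii}=1$. With probability $\tau$ all cross coefficients are $0$, and otherwise they all equal $2$. By Lemma 2, the rate region is

$$\mathcal P_\tau=\Big\{y\ge0:\ \sum_i(y_i-\tau)_+\le1-\tau\Big\}.\tag{3}$$

Theorem 2(b) uses $\tau=1/\sqrt N$ and the demands

$$x^{(i)}=\tau\mathbf 1+(1-\tau)e_i.\tag{4}$$

Here one user with a large demand is hidden among many with small demands, as in the hard instances of [6].

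The loss is caused by independent activation with a fixed $\kappa$. Consider the symmetric, monotone policy $G_i(S)=\tau+(1-\tau)/|S|$. A scheduler that activates everyone in half of the slots, and suitably chosen single users in the other half, obtains $x/2$ for every $x\in\mathcal P_\tau$.

### C. Multi-cell channel

Form $M=\lfloor N/4\rfloor$ cells, each an independent four-user two-state channel with $\tau=1/2$. Cells do not interfere with each other, and the at most three remaining users are isolated. In each cell, one user demands rate $1$ and the others demand $1/2$. High coverage forces all these users to be active most of the time. The pattern then carries too little information to identify the favored users, which gives Theorem 4.

## V. Conclusion and Future Directions

The worst-case reach of time-sharing around a frozen policy has been determined up to constants in three regimes.

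| Policy class | Lower bound | Upper bound |
|---|---|---|
| Sum-rate optimal | $1/N$ | $1/N$ |
| Best symmetric, or best monotone | $1/(1+\sqrt{N-1})$ | $2/\sqrt N$ |
| Best unrestricted, large $N$ | $0.296$ | $8/9$ |

The absence of demand input therefore costs only a constant factor. On some networks, however, a policy that achieves this must be neither symmetric nor monotone.

The exact constants in the last two rows remain open. Other open questions are whether training can discover a code like that of Algorithm 1, and whether a policy with only local information can achieve constant coverage.

## Appendix A

### A. Notation

Vector inequalities are entrywise, $\mathbf 1_S$ is the indicator vector of $S$, and $y\mathbf 1_S$ is $y$ with its entries outside $S$ set to zero. We use the following standard facts.

- *KKM lemma* [11]. Let $C_1,\dots,C_N$ be closed subsets of the probability simplex. If every point $v$ of the simplex lies in some $C_i$ with $v_i>0$, then the sets have a common point.
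- *Hoeffding's inequality.* A sum of at most $n$ independent Bernoulli variables falls $d$ or more below its mean with probability at most $e^{-2d^2/n}$.
- *Tangent bound.* For $u,v\ge0$, $\ \ln(1+v)\le\ln(1+u)-(u-v)/(1+u)$.

### B. Preliminary Lemmas

**Lemma 1** (profiles). The region $\mathcal P$ is compact, convex and down-closed in $\mathbb R_+^N$. It contains each $r_ie_i$, and all its points satisfy $x\le r$. A map $G$ is the profile of a frozen policy if and only if $G(S)\in\mathcal P$ and $G(S)$ vanishes outside $S$, for every $S$.

*Proof.* Randomization gives convexity, and lowering rates gives down-closedness. The region is the integral of an integrably bounded correspondence with compact values, so it is compact [12]. The claims about $r$ follow from the definition of $R_i$.

For fixed $S$, a frozen policy is an allocation rule, which proves necessity. Conversely, take a rule with mean $G(S)$. On observing $H_S$, draw $H'$ from the conditional law of $H$ given $H_S$, run the rule on $H'$, and apply its powers and rates to the users in $S$. The matrix $H'$ has the law of $H$ and agrees with $H$ on $S\times S$. Silencing the other users only removes interference, so these rates are supported. ∎

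**Lemma 2** (two-state region). The two-state channel has rate region (3).

*Proof.* Without interference, the supported rates form $[0,1]^N$. In the other state, let $p_1$ be the largest power and put $w=\sum_{j\ge2}p_j$. Each $j\ge2$ satisfies $\sum_{l\ne j}p_l\ge w/2$, so these users together get at most $w/(1+2w)$ nats. By the tangent bound, user 1 gets at most

$$\ln\Big(1+\frac1{1+4w}\Big)\le\ln2-\frac{2w}{1+4w}\le\ln 2-\frac{w}{1+2w}.$$

The sum rate is thus at most one bit, and any single user can attain this. With randomization, this state yields $\Delta=\{y\ge0:\sum_iy_i\le1\}$. The region is $\tau[0,1]^N+(1-\tau)\Delta$, which equals (3). ∎

## Appendix B

This appendix proves the lower bounds on coverage.

**Proof of Theorem 1(a).** For $v$ in the probability simplex, let $\kappa(v)=v/\max_jv_j$. Define the closed sets $C_i=\{v:U_i(\kappa(v))\ge r_i/N\}$. For nonempty $S$, sum-rate optimality gives

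$$\sum_{i\in S}\frac{G_i(S)}{r_i}\ge\frac{\sum_{i\in S}G_i(S)}{\max_{j\in S}r_j}\ge1.$$

Under $\kappa(v)$ some user is always active, so $\sum_iU_i(\kappa(v))/r_i\ge1$. Hence $v$ lies in some $C_i$, and $U_i>0$ forces $v_i>0$. By the KKM lemma, some $\kappa(v)$ has $U(\kappa(v))\ge r/N$. All its entries are positive, so it is admissible. Finally, $r\ge x$ for every $x\in\mathcal P$. ∎

Rescaling the coordinates does not change coverage. For the rest of this appendix we take $r_i=1$, so that $\mathbf 1/N\in\mathcal P\subseteq[0,1]^N$.

**Proof of Theorem 2(a).** For $v\ge0$, let $\|v\|=\min\{t\ge0:v\in t\mathcal P\}$. This gauge is nondecreasing and subadditive, and $\|e_i\|=1$. Set $G(S)=\mathbf 1_S/\|\mathbf 1_S\|$ for nonempty $S$. The policy is monotone. It is also symmetric, because permutations that preserve the channel law preserve $\mathcal P$.

Let $x\in\mathcal P$ have positive entries. Put $m=\max_jx_j\le1$ and $\kappa=x/m$. For $t>0$ and any set $T$,

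$$\mathbf 1_T\le x/t+\sum_{j\in T}(1-x_j/t)_+\,e_j.$$

Since $x_j(1-x_j/t)_+\le t/4$, it follows that

$$\mathbb E\|\mathbf 1_{S\cup\{i\}}\|\le\frac1t+1+\frac{(N-1)t}{4m}.$$

At $t=2\sqrt{m/(N-1)}$ the right side is $1+\sqrt{(N-1)/m}$. Jensen's inequality and (1) give

$$U_i(\kappa)\ge\frac{x_i}{m+\sqrt{m(N-1)}}\ge\frac{x_i}{1+\sqrt{N-1}}.$$

For general $x$, apply this to $(1-\varepsilon)x+\varepsilon\mathbf 1/N$ and let $\varepsilon\to0$. ∎

**Proof of Theorem 3(a).** The proof borrows three coding ideas. The encoder searches for a codeword suited to its side information, as in [13]. Ordered lists give a variable rate, in the spirit of [14]. A short header selects among polynomially many codebooks, as in Ahlswede's elimination technique [15].

Define

$$\theta=c^{1/(1-c)},\qquad b=\ln\frac1\theta,\qquad a=1+\frac{(1-c)\,b\,\theta^c}{1-\theta+\theta^c},\qquad\eta=\frac{\ln\gamma}{3}.$$

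Throughout, "large $N$" depends only on $c$.

A *random codeword* $(y,A)$ has two independent parts. The vector $y$ has the law $\mu$ on $\mathcal P$ with density proportional to $\prod_iy_i^{a-1}$. The set $A$ contains each body user independently with probability $1-\theta$.

Fix $x\in\mathcal P$ with positive entries. On the event $y\ge cx$, put

$$k_i=\frac{cx_i}{y_i},\qquad W=b\sum_{i\in B\setminus A}(1-k_i).$$

Thus $W/b$ is the expected number of inactive body users in Step 3 of Algorithm 1.

**Lemma 3** (exponential moment). For large $N$, $\ \mathbb E\big[e^W\mathbb 1\{y\ge cx\}\big]\ge e^{2\eta N}$.

*Proof.* Averaging $e^W$ over $A$ gives $\prod_{i\in B}(1-\theta+\theta^{k_i})$. Restrict the integral over $y$ to the set $cx+(1-c)\mathcal P$. This set lies in $\mathcal P$, and all its points dominate $cx$.

Substitute $y=cx+(1-c)y'$. The Jacobian is $(1-c)^N$, and $y_i=(1-c)y_i'/(1-k_i)$. The expectation is therefore at least

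$$\int_{\mathcal P}\ \prod_{i\in B}f(k_i)\prod_{i\notin B}(1-c)^a(1-k_i)^{1-a}\ \mu(dy'),$$

where

$$f(k)=(1-c)^a(1-k)^{1-a}(1-\theta+\theta^k).$$

Since $a>1$, the function $\ln f$ is convex on $[0,1)$. Its derivative is

$$\frac{a-1}{1-k}-\frac{b\,\theta^k}{1-\theta+\theta^k},$$

which vanishes at $k=c$ by the choice of $a$. Using $\theta=c\,\theta^c$, we obtain $f(k)\ge f(c)=\gamma$ for all $k\in[0,1)$.

Each factor with $i\notin B$ is at least $(1-c)^a$. The integral is thus at least $\gamma^{|B|}(1-c)^{a(N-|B|)}$. The claim follows because $N-|B|=O(\sqrt N\log N)$. ∎

We have $0\le W\le bN$. Splitting this range into unit intervals, Lemma 3 yields an integer $w=w(x)$ such that, for large $N$,

$$q:=\Pr(y\ge cx,\ W\ge w)\ge\frac{e^{2\eta N-w-1}}{bN+1}\ge e^{\eta N-w}.\tag{5}$$

In particular, $w\ge\eta N$. Call a codeword *suitable* for $x$ if $y\ge cx$ and $W\ge w$.

A *random codebook* is an infinite i.i.d. sequence of random codewords $(y^t,A^t)$. Let $t^*$ be its first suitable index, which is finite almost surely. Activate the body according to this codeword, and let $O$ be the set of inactive body users. Define

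$$\mathcal E=\{\,|A^s\cap O|\le1\text{ for some }s<t^*\,\}.$$

**Lemma 4** (decoding). For large $N$, with probability taken over both the codebook and the activation,

$$\Pr(\mathcal E)\le\varepsilon_N:=e^{-\eta^2N/(2b^2)}+(N/\theta)\,e^{-\eta N/2}.$$

*Proof.* For each suitable $t$, draw an inactive set $O^t$ according to codeword $t$, independently across $t$. We may take $O=O^{t^*}$.

Put $z=(w-\eta N/2)/b>0$. Given the codebook, $|O|$ has mean at least $w/b$. Hoeffding's inequality gives $\Pr(|O|<z)\le e^{-\eta^2N/(2b^2)}$.

For a fixed set $O'\subseteq B$ with $|O'|\ge z$, a union bound over the one exempt element gives

$$\Pr(|A^s\cap O'|\le1)\le N\theta^{z-1}=(N/\theta)\,e^{\eta N/2-w}=:\delta.$$

Now fix $s<t$. The event $t^*=t$ requires codeword $t$ to be suitable and the $t-2$ earlier codewords other than $s$ to be unsuitable. By independence,

$$\Pr\big(t^*=t,\ |O^t|\ge z,\ |A^s\cap O^t|\le1\big)\le(1-q)^{t-2}q\,\delta.$$

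Summing over all pairs $s<t$ gives $\delta/q$. By (5), this is at most $(N/\theta)e^{-\eta N/2}$. ∎

It remains to serve all demands with one policy. Let $\mathcal X$ consist of the points of $\mathcal P$ whose entries are positive multiples of $N^{-2}$, so that $|\mathcal X|\le N^{2N}$. Given $x\in\mathcal P$, round each entry of $(1-1/N)x$ up to the nearest positive multiple of $N^{-2}$. The result $\tilde x$ is at most $(1-1/N)x+N^{-2}\mathbf 1\in\mathcal P$, so $\tilde x\in\mathcal X$.

Call a codebook *good* for $\tilde x$ if $t^*$ is finite and the conditional probability of $\mathcal E$ is at most $2\varepsilon_N$. By Lemma 4 and Markov's inequality, a random codebook is good with probability at least $1/2$.

Draw $2^\ell\ge N^2$ codebooks independently. The probability that some $\tilde x\in\mathcal X$ has no good codebook is at most $N^{2N}2^{-N^2}<1$. Fix a collection in which every $\tilde x$ has one. Steps 4 and 5 then define a frozen policy by Lemma 1. Only finitely many entries are needed, since there are finitely many sets $S$.

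In Step 1, the server takes a good codebook for $\tilde x$ and its entry $t^*$. The resulting $\kappa$ is admissible. Since $y^{t^*}\ge c\tilde x$, every user satisfies

$$\kappa_i\,y_i^{t^*}\ge(1-N^{-1/4})\,c\,\tilde x_i.\tag{6}$$

Fix a user $i$ and run the policy on $S\cup\{i\}$. A zero header bit is always read correctly. A one is misread only if at least $\sqrt N$ specified users, each of probability $1-N^{-1/4}$, are all active. The header therefore fails with probability at most $\ell e^{-N^{1/4}}$.

We always have $A^{t^*}\subseteq S$. Outside $\mathcal E$, every earlier $A^s$ contains two inactive users, so $A^s\not\subseteq S\cup\{i\}$. Consequently,

$$g_i(\kappa)\ge\big(1-2\varepsilon_N-\ell e^{-N^{1/4}}\big)\,y_i^{t^*}.$$

Combining this with (1), (6) and $\tilde x\ge(1-1/N)x$ gives coverage at least

$$c\,(1-1/N)(1-N^{-1/4})\big(1-2\varepsilon_N-\ell e^{-N^{1/4}}\big)=c-o(1).$$

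By continuity, (2) holds for some $c>0.296$, which proves the last claim of part (a). ∎

**Proof of Theorem 3(b).** For $N\le4097$, use Theorem 2(a). Now let $N\ge4098$.

*Rounding.* This step constructs a ratio cover in the sense of [7], whose existence is not new. Let $z$ be the proportionally fair point, which maximizes $\sum_i\ln z_i$ over $\mathcal P$. First-order optimality gives $\sum_ix_i/z_i\le N$ for all $x\in\mathcal P$. Put

$$\nu_i=\Big\lfloor\frac{x_i}{31z_i}\Big\rfloor,\qquad y_i(\nu)=\frac{31}{32}\,z_i(\nu_i+1).$$

Then $x/32\le y(\nu)\le(x+31z)/32$, so $y(\nu)\in\mathcal P$.

Since $\sum_i\nu_i\le J:=\lfloor N/31\rfloor$, the vector $\nu$ takes at most $\binom{N+J}{J}\le(32e)^{N/31}$ values. Enumerative coding [16] represents it in polynomial time by $L\le0.208N+1$ bits.

*Signaling.* Multiply this string by a binary matrix $\Lambda$ with $n=\lfloor N/2\rfloor$ rows and $L$ columns. Assign one pair of users to each output bit. Give the pair probabilities $(1,\frac12)$ for a zero and $(\frac12,1)$ for a one. A leftover user gets probability $1$.

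Each bit is revealed, independently with probability $1/2$, by the absence of one member of its pair. If the revealed rows of $\Lambda$ have rank $L$, Gaussian elimination recovers $\nu$, and the policy delivers $y(\nu)\mathbf 1_S$. It delivers nothing if decoding fails or gives a point outside $\mathcal P$.

The expected number of revealed rows is at least $(N-1)/4\ge0.2499N$. By Hoeffding's inequality, fewer than $0.23N$ are revealed with probability at most $e^{-4(0.0199)^2N}<0.0016$. For uniformly random $\Lambda$, a fixed set of at least $0.23N$ rows has rank below $L$ with probability at most $2^{L-0.23N}<2^{-80}$.

Some $\Lambda$ therefore fails with probability below $0.002$. This probability is the same for every message. For that matrix,

$$U_i(\kappa)\ge(\kappa_i-0.002)\,y_i(\nu)\ge0.498\,x_i/32\ge x_i/65.\qquad∎$$

## Appendix C

This appendix proves the upper bounds on coverage.

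**Proof of Theorem 1(b).** Use the cascaded channel, with rates in nats. The interference at any receiver is at most $4/(K-1)\le1/2$.

Given a nonempty $S$, let $i=\min S$, $d=K^{-i}$ and $w=\sum_{j>i}K^{-j}p_j$. The other active users get at most $w$ in total, and user $i$ sees interference $I=4w/d$. The tangent bound gives

$$R_i\le\ln(1+d)-\frac{4w}{(1+I)(1+d)}\le r_i-2w.$$

The sum rate is thus at most $r_i-w$, whereas $r_i$ is attainable. A sum-rate optimal policy must have $w=0$ almost surely, so it serves only user $i$. Hence $\sum_jU_j(\kappa)/r_j\le1$ for every $\kappa$.

With all users at full power, concavity of the logarithm gives $R_j\ge r_j/(1+\frac4{K-1})$ for every $j$. The coverage is therefore at most $(1+\frac4{K-1})/N$. Take $K$ large. ∎

**Proof of Theorem 2(b).** Use the two-state channel with $N\tau^2=1$. By (3), every profile satisfies

$$\sum_{j\in S}\big(G_j(S)-\tau\big)\le1-\tau.\tag{7}$$

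Suppose that each demand $2\tau x^{(i)}$, with $x^{(i)}$ as in (4), is met by some $\kappa^{(i)}\in[0,1]^N$. We derive a contradiction for each class.

*Symmetric policies.* Every permutation preserves the channel law, so all active users have the same mean rate. By (7), $G_j(S)\le\tau+(1-\tau)/|S|$.

Write $\kappa=\kappa^{(1)}$, $m=\sum_{j\ne1}\kappa_j$ and $X=|S\setminus\{1\}|$. If $m>0$, then

$$\mathbb E\frac1{1+X}=\int_0^1\prod_{j\ne1}(1-\kappa_jt)\,dt\le\int_0^\infty e^{-mt}\,dt=\frac1m.$$

User 1 requires $2\tau\le\tau+(1-\tau)/m$. Thus $m\le(1-\tau)/\tau$, which also holds if $m=0$. It follows that $\mathbb E|S|\le1/\tau$, and (7) bounds the total rate by $2-\tau$. But the total demand is $2\tau(N\tau+1-\tau)>2$.

*Monotone policies.* Let $\kappa^0$ be the entrywise minimum of $\kappa^{(1)},\dots,\kappa^{(N)}$. Taking such minima is a familiar device in power control [17]. By monotonicity and the standard coupling of Bernoulli variables, each $g_j$ is nonincreasing in $\kappa$. Hence

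$$g_j(\kappa^0)\ge g_j(\kappa^{(j)})\ge U_j(\kappa^{(j)})\ge2\tau.$$

For each $j$, choose $i$ with $\kappa^0_j=\kappa^{(i)}_j$. Then

$$U_j(\kappa^0)\ge\kappa_j^{(i)}g_j(\kappa^{(i)})\ge2\tau^2.$$

Averaging (7) under $\kappa^0$ now gives the contradiction

$$1-\tau\ge\sum_j\kappa_j^0\big(g_j(\kappa^0)-\tau\big)\ge\frac12\sum_jU_j(\kappa^0)\ge N\tau^2=1.\qquad∎$$

**Proof of Theorem 4.** Use the multi-cell channel, whose region is the product of the regions of its cells and isolated users. Let $\beta\in\{1,2,3,4\}^M$ specify one favored user per cell. Let $x^\beta\in\mathcal P$ give rate $1$ to the favored users, $1/2$ to the other cell users, and $0$ to the isolated users. Suppose that every $\frac89x^\beta$ is met by some $\kappa^\beta$.

For a cell user $j$, put $\alpha_j(S)=(2G_j(S)-1)_+$. By (3), these numbers sum to at most $1$ within each cell. Moreover,

$$2G_j(S)\le\mathbb 1\{j\in S\}+\alpha_j(S).$$

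Take expectations under $\kappa^\beta$. A favored user satisfies $\kappa_j^\beta+\mathbb E\alpha_j\ge16/9$, so both terms are at least $7/9$. Any other user of that cell then has $\mathbb E\alpha_j\le2/9$, and hence $\kappa_j^\beta\ge8/9-2/9=2/3$. All cell users therefore have $\kappa_j^\beta\ge2/3$.

Now draw $\beta$ uniformly and draw $S$ according to $\kappa^\beta$. In each cell, guess that $j$ is favored with probability $\alpha_j(S)$, assigning any remaining probability arbitrarily. Each guess is wrong with probability at most $2/9$. With $h$ the binary entropy in nats, Fano's inequality [18] gives

$$I(\beta;S)\ge M\big[\ln4-h(\tfrac29)-\tfrac29\ln3\big]>0.612\,M.\tag{8}$$

On the other hand, $I(\beta;S)\le\mathbb E_\beta\,D(P_{S|\beta}\,\|\,Q)$ for every law $Q$ [18]. Let $Q$ activate the users independently, with probability $7/8$ in the cells and $1/2$ otherwise. The divergence is then a sum over users.

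Each isolated user contributes at most $\ln2$. The contribution of a cell user is convex in $\kappa_j^\beta\in[2/3,1]$, so it is at most

$$\max\Big\{\ln\frac87,\ \frac23\ln\frac{16}{21}+\frac13\ln\frac83\Big\}<0.146.$$

Thus $I(\beta;S)<0.584\,M+2.08$. This contradicts (8) when $M\ge75$, that is, when $N\ge300$. ∎
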